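# A ONE-CHORD PROOF OF SELF-CENTERING FOR EXACT-REGRET CONFORMAL SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An uncertainty set can be calibrated by bounding the regret of a nominal decision. Zhao, Jiang, and Qi showed that such a set is *self-centering*: the nominal decision is the only minimizer of worst-case regret over it, and the minimum equals the calibration threshold. Their proof handles compact regret sets and linear objectives by separate arguments. We prove the full theorem by one shorter argument on a line through the predicted parameter. One end of the resulting chord gives the minimax value, and the other gives uniqueness. The proof needs only continuity of the optimal-value function at points of the regret set. It therefore also covers regularized problems with active constraints that satisfy neither original hypothesis.

## 1 INTRODUCTION

A decision computed from a forecast can perform poorly when the forecast is wrong. Robust optimization guards against this by considering a set of possible parameters, and conformal prediction calibrates that set from held-out data (Angelopoulos & Bates, 2023). One natural choice keeps every parameter under which the nominal decision has regret at most $\eta$.

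Zhao et al. (2026b, Theorem 1) proved that minimizing worst-case regret over this set returns the nominal decision and nothing else. This result motivates their reflected Fenchel–Young score. It has two alternative hypotheses, each with its own proof. For a compact regret set, the adverse parameter comes from minimizing a linear functional over the set. For a linear objective, the set can be unbounded, and the adverse parameter comes from positive homogeneity.

We ask whether either mechanism is needed, and show that neither is. Given a competing decision, we follow a line through the prediction along which its regret minus the nominal regret grows at unit rate. Nonnegativity of the two regrets then supplies the bounds that the argument requires. This note makes two contributions.

1. **One proof for both cases:** We obtain the minimax value and uniqueness from a single scalar identity. The proof (Appendix A.1) uses no result from the original paper and no theorem of convex analysis.
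2. **Wider scope from the same argument:** The theorem extends to every bounded feasible set, and the argument gives an exact formula for the worst-case regret of each decision. An example shows that the remaining continuity assumption cannot be dropped.

**Related work.** Zhao et al. (2026a, Proposition 1) treated a nominal vertex of a polytope, where every other decision has infinite worst-case regret. The only earlier proof of the full theorem that we know is that of Zhao et al. (2026b, Appendix A.1). We keep two of its ideas: boundary points of the regret set have regret exactly $\eta$, as in its first case, and the difference of the two decisions is an adverse direction, as in its second. Our changes are to base the line at the prediction instead of the origin, and to bound the chord by the regrets themselves.

The geometric model is the folklore proof that a Euclidean ball is best enclosed from its own center, which takes the boundary point opposite a competing center. The identity we use is the Fenchel–Young form of the three-point identity (Chen & Teboulle, 1993), and the same cancellation makes Bregman bisectors linear (Nielsen et al., 2007). For Legendre functions and compact sets, self-centering can also be deduced from the characterization of Bregman Chebyshev centers by Bauschke et al. (2010, Theorem 4.4). That route relies on the subdifferential of a maximum and does not cover linear programs.

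## 2 FROM TWO CASES TO ONE CHORD

### 2.1 Problem Setup and Preliminaries

We use the model of Zhao et al. (2026b). A proper, closed, convex function $\Psi:\mathbb R^n\to(-\infty,+\infty]$ encodes the regularizer and the constraints. For a parameter $\theta$ and a decision $x\in\operatorname{dom}\Psi$, the optimal value and the regret are

$$A(\theta):=\sup_{y}\{\langle\theta,y\rangle-\Psi(y)\},\qquad L(\theta;x):=A(\theta)+\Psi(x)-\langle\theta,x\rangle\in[0,+\infty]. \tag{1}$$

The regret is a Fenchel–Young loss (Blondel et al., 2020). The nominal decision $\widehat x$ is optimal under the prediction $\widehat\theta$, so $L(\widehat\theta;\widehat x)=0$ and $A(\widehat\theta)$ is finite. It need not be the only optimizer.

**The regret set.** Regret depends only on the component of $\theta$ in the effective space $E:=\operatorname{span}(\operatorname{dom}\Psi-\operatorname{dom}\Psi)$. We take all parameters and neighborhoods in $E$ and use the Euclidean norm. For a threshold $\eta$, write

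$$B:=\{\theta\in E:L(\theta;\widehat x)\le\eta\},\qquad \rho(x):=\sup_{\theta\in B}L(\theta;x). \tag{2}$$

The set $B$ is closed because $A$ is a supremum of affine functions.

**Comparing two decisions.** By (1), passing from $\widehat x$ to $x$ adds $\Psi(x)-\Psi(\widehat x)+\langle\theta,\widehat x-x\rangle$ to the regret. This term is affine in $\theta$ and equals $L(\widehat\theta;x)$ at $\theta=\widehat\theta$. Hence

$$L(\theta;x)=L(\theta;\widehat x)+L(\widehat\theta;x)+\langle\theta-\widehat\theta,\widehat x-x\rangle, \tag{3}$$

where both sides are $+\infty$ if $A(\theta)=+\infty$.

### 2.2 One Chord Gives Both the Value and Uniqueness

**Theorem 1** (Self-centering). *Let $\eta>0$ and $E\ne\{0\}$, and assume that*

$$A:E\to(-\infty,+\infty]\ \text{ is finite and continuous at every point of }B. \tag{C}$$

*Then*

$$\operatorname*{arg\,min}_{x\in\operatorname{dom}\Psi}\rho(x)=\{\widehat x\},\qquad \rho(\widehat x)=\eta. \tag{4}$$

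*In particular, (4) holds under either hypothesis of Zhao et al. (2026b, Theorem 1):*

*(i) $B$ is compact, $\widehat\theta$ is interior to $B$, and $A$ is differentiable at $\widehat\theta$ and finite and continuous on a neighborhood of $B$;*

*(ii) $\Psi$ is the indicator $I_{\mathcal X}$ of a compact convex set $\mathcal X$.*

The proof in Appendix A.1 intersects $B$ with the line through $\widehat\theta$ in direction $\widehat x-x$. Going backward, the line must leave $B$, since otherwise (3) would make the regret of $x$ negative. Going forward, it must leave $B$ whenever $\rho(x)$ is finite. The nominal regret equals $\eta$ at each exit, and at the forward exit the regret of $x$ is strictly larger. Table 1 compares these steps with the original proof.

Table 1: Ingredients of the two proofs.

| Step | Original, case (i) | Original, case (ii) | This note, both cases |
|---|---|---|---|
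| $\rho(\widehat x)=\eta$ | Boundary of the compact set $B$ | Find a direction of positive regret and rescale it | Left end of the chord |
| $\rho(x)>\eta$ | Minimize a linear functional over $B$, then use interiority for boundary membership and strictness | Rescale $\widehat x-x$, with separate computations for zero and positive nominal regret | Right end of the same chord |
| Structure used | Compactness, interior point, continuity | Finiteness, positive homogeneity | Continuity |

## 3 CONSEQUENCES OF THE CHORD ARGUMENT

### 3.1 When Does Self-Centering Hold?

Condition (C) is automatic on a bounded feasible set, whatever the regularizer.

**Corollary 1** (Bounded feasible sets). *If $\operatorname{dom}\Psi$ is bounded and has at least two points, then (4) holds for every $\eta>0$.*

This covers the portfolio quadratic program of Zhao et al. (2026b). That problem satisfies neither (i) nor (ii) once a position bound is active at $\widehat x$ (Appendix A.2). The next result shows that the other clauses of (i) cannot replace (C).

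**Proposition 1** (Failure without continuity). *There is a one-dimensional problem in which $B$ is compact, $\widehat\theta$ is interior to $B$, $A$ is differentiable at $\widehat\theta$, and the restriction of $A$ to $B$ is finite and continuous, yet $\widehat x$ does not minimize $\rho$.*

### 3.2 The Cost of Leaving the Nominal Decision

Starting the line at an arbitrary point of $B$ determines exactly how much worse a competing decision is.

**Proposition 2** (Exact worst-case regret). *Under the assumptions of Theorem 1, every $x\in\operatorname{dom}\Psi$ satisfies*

$$\rho(x)=\eta+L(\widehat\theta;x)+\sup_{\theta\in B}\langle\theta-\widehat\theta,\widehat x-x\rangle. \tag{5}$$

The excess over $\eta$ is the predicted suboptimality of $x$ plus the extent of $B$ in the adverse direction, which may be infinite. Under (i), this formula is implicit in the original proof.

### 3.3 The Reflected Score from the Same Identity

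Identity (3) also yields the decomposition behind the reflected Fenchel–Young score.

**Proposition 3** (Three-gap identity; Zhao et al., 2026b, Theorem 2). *Let $\lambda>1$, let $x_\theta$ be optimal under $\theta$, and put $r:=\widehat\theta-(\theta-\widehat\theta)/(\lambda-1)$. If $A(r)$ is finite, then*

$$(\lambda-1)L(r;x_\theta)=L(\theta;\widehat x)+\lambda L(\widehat\theta;x_\theta)+(\lambda-1)L(r;\widehat x). \tag{6}$$

## 4 CONCLUSION AND DISCUSSION

Self-centering follows from three facts: regrets are nonnegative, the regrets of two decisions differ by an affine function, and the nominal regret cannot jump past the threshold. A single line through the prediction is enough to combine them. The proof never uses convexity or closedness of $\Psi$. It therefore applies unchanged to discrete decision sets and nonconvex regularizers, provided that $\widehat x$ is a global optimizer and (C) holds.

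## AI USE STATEMENT

This note was written by an AI system. Its proofs have not been refereed or formally verified.

## A PROOFS AND COMPLEMENTARY ANALYSIS

### A.1 Self-Centering

**Proof of Theorem 1.** Take any $x\in\operatorname{dom}\Psi\setminus\{\widehat x\}$; one exists because $E\neq\{0\}$. For $t\in\mathbb R$, set

$$\theta_t:=\widehat\theta+t\,\frac{\widehat x-x}{\|\widehat x-x\|^2}\in E,\qquad g(t):=L(\theta_t;\widehat x)\ge0,\qquad c:=L(\widehat\theta;x)\in[0,\infty).$$

Then $g(0)=0$, and (3) reads

$$0\le L(\theta_t;x)=g(t)+c+t. \tag{7}$$

The set $T:=\{t:\theta_t\in B\}=\{t:g(t)\le\eta\}$ is closed and contains $0$. By (C), any $t$ with $g(t)<\eta$ is interior to $T$, so $g=\eta$ at any endpoint of $T$. By (7), every $t\in T$ satisfies

$$-\eta-c\le t\le\rho(x).$$

Thus $a:=\min T$ exists, and $g(a)=\eta$ gives $\rho(\widehat x)=\eta$.

To show $\rho(x)>\eta$, we may assume $\rho(x)<\infty$. Then $b:=\max T$ exists, and $g(b)=\eta\ne g(0)$ forces $b>0$. Hence $\rho(x)\ge L(\theta_b;x)=\eta+c+b>\eta$, which proves (4).

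Finally, (i) includes (C). Under (ii), $A(\theta)=\max_{y\in\mathcal X}\langle\theta,y\rangle$ is finite and Lipschitz with constant $\max_{y\in\mathcal X}\|y\|$, so (C) holds. □

### A.2 Scope of the Continuity Assumption

**Proof of Corollary 1.** If $\|y\|\le M$ on $\operatorname{dom}\Psi$, then (1) gives $A(\theta)\le A(\theta')+M\|\theta-\theta'\|$ for all $\theta,\theta'$. Since $A(\widehat\theta)$ is finite, $A$ is finite and Lipschitz. Theorem 1 applies. □

**The portfolio problem.** Here $\Psi=\frac12\|\cdot\|^2+I_{\mathcal X}$, with $\mathcal X=\{y\in\mathbb R^{20}:\mathbf 1^\top y=1,\ 0\le y_j\le0.2\}$ and $E=\mathbf 1^\perp$. The quadratic term rules out (ii).

Suppose $\widehat x_j=0$, and let $v:=\mathbf 1/20-e_j\in E\setminus\{0\}$. Then $\langle v,y-\widehat x\rangle=-y_j\le0$ on $\mathcal X$, so $\widehat x$ stays optimal under $\widehat\theta+sv$ for all $s\ge0$. Thus $B$ is unbounded and (i) fails. If $\widehat x_j=0.2$, the same argument works with $-v$.

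**Proof of Proposition 1.** Let $\Psi(x)=x^2/2$ for $x\ge-1$ and $\Psi(x)=-x-1/2$ for $x<-1$. This function is convex, with $A(\theta)=\theta^2/2$ for $\theta\ge-1$ and $A(\theta)=+\infty$ otherwise. Take $\widehat\theta=\widehat x=0$ and $\eta=9/2$. Then $B=[-1,3]$, all the stated properties hold, and (C) fails only at $\theta=-1$. On $B$ we have $L(\theta;1)=(\theta-1)^2/2$, so $\rho(1)=2<9/2=\rho(\widehat x)$. □

### A.3 Exact Regret Identities

**Proof of Proposition 2.** Identity (3) and the bound $L(\theta;\widehat x)\le\eta$ on $B$ give "$\le$". The reverse inequality is trivial if $\rho(x)=\infty$, and follows from Theorem 1 if $x=\widehat x$.

Otherwise, put $d:=\widehat x-x$ and fix $\theta\in B$. The set $\{s\ge0:\theta+sd\in B\}$ is closed and nonempty. It is bounded, because (3) gives $\langle\theta-\widehat\theta,d\rangle+s\|d\|^2\le\rho(x)$ on it. At its largest element $s$, condition (C) forces $L(\theta+sd;\widehat x)=\eta$. Therefore

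$$\rho(x)\ge L(\theta+sd;x)\ge\eta+L(\widehat\theta;x)+\langle\theta-\widehat\theta,d\rangle.$$

Taking the supremum over $\theta\in B$ proves (5). □

**Proof of Proposition 3.** Put $p:=\langle\theta-\widehat\theta,\widehat x-x_\theta\rangle$. Applying (3) with $x=x_\theta$, first at $\theta$ and then at $r$, gives

$$0=L(\theta;\widehat x)+L(\widehat\theta;x_\theta)+p,\qquad L(r;x_\theta)=L(r;\widehat x)+L(\widehat\theta;x_\theta)-\frac{p}{\lambda-1}.$$

Adding the first equation to $\lambda-1$ times the second yields (6). □
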